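\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,xspace,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\alg}[1]{\textsc{#1}}
\newcommand{\eps}{\epsilon}
\newcommand{\CONGEST}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\LOCAL}{\ensuremath{\mathsf{LOCAL}}\xspace}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Zp}{\mathbb{Z}_p}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Lower Bounds for Deterministic Distance-2 Coloring\\ in the CONGEST Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph $G$ of maximum degree $\Delta$ can be distance-2 colored with $(1+\eps)\Delta^2$ colors in $\polylog n$ deterministic \CONGEST rounds. We prove that $\Delta^2$ cannot be replaced here by the maximum degree $\Delta(G^2)$ of the graph that is being colored. For every constant $\eps\in(0,1)$, a deterministic algorithm that uses $(2-\eps)\Delta(G^2)$ colors needs $\Omega(\Delta/\log n)$ rounds, and $\Omega(n/\log n)$ rounds in the worst case, even if it knows $\Delta(G^2)$. This is tight up to polylogarithmic factors, whereas $O(\log n)$ rounds suffice with randomization. We also consider local palettes, where each node $v$ must pick a color of value at most $\beta(d_2(v)+1)$ and is not told its degree $d_2(v)$ in $G^2$. Here deterministic algorithms need $n^{\Omega(1/\beta^2)}$ rounds for every constant $\beta\ge1$, and polylogarithmic time requires $\beta=\Omega(\sqrt{\log n/\log\log n})$.
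\end{abstract}

\section{Introduction}
\label{sec:intro}

We ask how few colors a fast deterministic distributed algorithm can use for distance-2 coloring. A \emph{d2-coloring} of a graph $G=(V,E)$ is a proper coloring of its square $G^2$, the graph that joins two nodes if their distance in $G$ is one or two. We write $d_2(v)$ for the degree of $v$ in $G^2$ and call it the \emph{d2-degree} of $v$. The largest d2-degree is $\Delta(G^2)$, and the greedy algorithm uses at most $\Delta(G^2)+1$ colors. If $G$ has maximum degree $\Delta$, then $\Delta\le\Delta(G^2)\le\Delta^2$.

We work in the \CONGEST model~\cite{peleg00}, in which the $n$-node graph $G$ is also the communication network. The nodes have distinct $O(\log n)$-bit identifiers and unlimited computational power. They operate in synchronous rounds, and an edge carries $O(\log n)$ bits in each direction per round. Dropping the bound on the message size gives the \LOCAL model~\cite{linial92}.

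Halld\'orsson, Kuhn and Maus~\cite{HKM20} gave two deterministic \CONGEST algorithms for d2-coloring. One takes $O(\Delta^2+\log^*n)$ rounds, and its last stage reduces the palette to $\Delta(G^2)+1$ colors. The other takes $\polylog n$ rounds and uses $(1+\eps)\Delta^2$ colors. Our main result is that no deterministic algorithm combines the palette of the first with the speed of the second, even if that palette is almost doubled. We review what is known before stating this precisely.

With $\Delta^2+1$ colors, the randomized complexity has been reduced from $O(\log\Delta\log n)$~\cite{HKM20} to $O(\log n)$~\cite{HKMN20} and then to $O(\log^6\log n)$~\cite{FHN23} and $O(\log^4\log n)$~\cite{FHN24virtual}. On the deterministic side, Barenboim and Goldenberg~\cite{BG24} compute an $O(\Delta^2)$-coloring in $\tilde O(\Delta+\log^*n)$ rounds.

The known lower bounds for palettes of at least the greedy size are small. Arguments based on locality~\cite{linial92} cannot go beyond $\polylog n$ rounds, since that many suffice in \LOCAL~\cite{RG20,GK21}. Flin, Halld\'orsson and Nolin~\cite{FHN24virtual} prove a bandwidth lower bound for coloring graphs that are embedded in the network with large congestion, but $G^2$ embeds with constant congestion. Polynomial bounds are known for optimal colorings~\cite{CKP17} and for verifying colorings at distance three or more~\cite{FHN20}. A d2-coloring, in contrast, can be verified in two rounds.

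\paragraph{From counting paths to counting neighbors.}
The quantity $\Delta^2$ bounds the number of paths of length at most two that leave a node. Such paths are easy to count. Their distinct endpoints are not, and this has been identified as a central obstacle in d2-coloring~\cite{FHN23,FHN24virtual}. Randomized algorithms can get around it. Random sketches estimate the number of distinct neighbors~\cite{cohen97,FHN24cluster}. Moreover, a color drawn from a palette of size $(1+\eps)\Delta(G^2)$ is free with probability at least $\eps/(1+\eps)$, however many paths lead to each neighbor. Repeated random trials therefore finish in $O(\log n)$ rounds with high probability, for every constant $\eps>0$.

\paragraph{Why measure the palette in $G^2$?}
When neighborhoods overlap heavily, as they do in geometric networks, $\Delta(G^2)$ is $O(\Delta)$, and a schedule with $\Delta^2$ slots is quadratically longer than necessary. The question is also a test for derandomization. In \LOCAL, every efficiently checkable problem with a polylogarithmic randomized algorithm has a polylogarithmic deterministic one~\cite{GHK18,RG20}. In \CONGEST, a polynomial gap is known for the global problem of comparing two subgraphs~\cite{CKP17}. We obtain such a gap for a coloring problem that is solvable greedily and checkable in two rounds.

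\paragraph{Coloring with repeated edges.}
The closest earlier lower bounds come from streaming and communication complexity. Repeated edges make it hard to color with $\Delta$ colors~\cite{AKM22}, or with a few more colors than the degeneracy~\cite{BCG20}. Those proofs hide a small number of non-edges and apply to randomized algorithms, so they do not reach palettes for which random trials work. Assadi, Chen and Sun~\cite{ACS22} use an adversary to rule out deterministic one-pass coloring with far larger palettes. With interaction, however, two players who hold disjoint edge sets can $(\Delta+1)$-color deterministically with $O(n\log^4n)$ bits~\cite{ACGS23}. Finally, approximating the number of distinct elements is a classical hard problem for deterministic protocols~\cite{AMS99,CK16}.

\subsection{Contributions}

Our lower bounds hold even if every node initially knows $n$, $\Delta$, $\Delta(G^2)$ and the identifiers of its neighbors.

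\begin{theorem}
\label{thm:global}
Fix $\eps\in(0,1)$. Let $\Delta$ be sufficiently large and let $n\ge4\Delta$. Every deterministic \CONGEST algorithm that d2-colors all connected $n$-node graphs of maximum degree $\Delta$ from a palette of $(2-\eps)\Delta(G^2)$ colors needs $\Omega(\Delta/\log n)$ rounds. In particular, the worst case over all $n$-node graphs is $\Omega(n/\log n)$ rounds.
\end{theorem}

The hard graphs have $\Delta(G^2)=\Delta+O(1)$, and for a suitable $n=\Theta(\Delta)$ they have constant diameter. The bound is nearly tight. One \CONGEST round on $G^2$ can be simulated in $O(\Delta)$ rounds on $G$, so the algorithm of Ghaffari and Kuhn~\cite{GK21} gives $\Delta(G^2)+1$ colors in $O(\Delta\log^2\Delta\log n)$ rounds. Up to $\polylog n$ factors, the deterministic complexity is thus $\Delta$ for every palette size from $\Delta(G^2)+1$ to $(2-\eps)\Delta(G^2)$.

The factor 2 has a structural cause. Suppose that a network is divided among any number of players and that the edges between players are fixed, as is usual in \CONGEST lower bounds. A path of length two whose middle node belongs to a third player consists of two fixed edges. So only two players can have private information on whether a given pair of nodes is in conflict. Our second result goes past every constant factor by using nested regions whose boundaries depend on the input. It concerns palettes that scale with each node's own d2-degree.

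\begin{theorem}
\label{thm:local}
Let $\beta\ge1$, possibly depending on $n$, and let $p=\lceil14\beta\rceil$. Suppose that the nodes are not given their d2-degrees. On connected $n$-node graphs, a deterministic \CONGEST algorithm needs
\[
\Omega\!\left(\frac{n^{1/(2p^2)}}{p^5\log n}\right)
\]
rounds for each of the following tasks:
\begin{enumerate}[(a)]
\item computing a d2-coloring in which the color of every node $v$ is a positive integer of value at most $\beta(d_2(v)+1)$;
\item computing at every node $v$ an integer between $d_2(v)$ and $\beta d_2(v)$.
\end{enumerate}
\end{theorem}

For constant $\beta$ this is $n^{\Omega(1/\beta^2)}$ rounds, and a running time of $\polylog n$ forces $\beta=\Omega(\sqrt{\log n/\log\log n})$. With randomization and $\beta=2$, both tasks take $O(\log n)$ rounds: the estimator of Cohen~\cite{cohen97} only needs $O(\log n)$ minima over 2-hop neighborhoods, and random trials then give the coloring.

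Neither theorem gives a lower bound for $\Delta^2+1$ colors. We also leave open whether Theorem~\ref{thm:global} extends to all palettes of size $O(\Delta(G^2))$.

Section~\ref{sec:global} proves Theorem~\ref{thm:global} and Section~\ref{sec:local} proves Theorem~\ref{thm:local}. The two sections are independent. The concentration bounds that they use are in Appendix~\ref{app:concentration}.

\section{Lower Bound for a Global Palette}
\label{sec:global}

We reduce from a communication game and then construct an adversary for that game.

\paragraph{Notation}
We write $[m]=\{1,\dots,m\}$. The \emph{density} $\mu(Z)$ of a set $Z\subseteq\Sigma^I$ of vectors is $|Z|/|\Sigma|^{|I|}$. Distances between vectors are Hamming distances. Messages are padded to a common length of $O(\log n)$ bits, and every algorithm is charged at least one round.

In a deterministic \emph{blackboard protocol}, players with private inputs write bits that all of them see. The transcript so far determines who writes next. The input tuples that produce a given prefix of a transcript form a Cartesian product. We call an input of player $i$ \emph{consistent} with the prefix if it lies in the $i$-th factor.

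\subsection{Overview: Conceding One Point at a Time}

Think of the objects to be colored as points, divided among a constant number of players. Two points of different players conflict if either of their two owners says so, and each player says so for about half of its pairs. If the players choose complementary halves, then all pairs conflict. If they choose nearly the same half, then every point conflicts with only about half of the others.

These two extremes are easy to tell apart, since the players can afford to reveal all the pairs of one point. Nor can we argue that a coloring needs a long certificate, since it is cheap to announce and to verify. We therefore use an adaptive adversary.

The adversary keeps the inputs complementary on the pairs among a set of \emph{live} points. When the transcript is about to reveal too much about one live point, the adversary \emph{concedes} it by making the inputs nearly agree on the pairs of that point. With $k$ points, each concession costs the protocol $\Omega(k)$ bits, amortized. After $o(k^2)$ bits, almost all points are still live and pairwise in conflict. Yet the adversary can still concede all of them at once, which gives an input of small maximum degree with the same transcript.

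The use of thick sets and of density as a potential follows the simulation method of Raz and McKenzie~\cite{RM99,GPW18}. Hitting dense sets with random Hamming balls comes from the treatment of the gap-Hamming gadget by Chattopadhyay, Kouck\'y, Loff and Mukhopadhyay~\cite{CKLM19}. Keeping the inputs perfectly correlated resembles lifting with the equality gadget~\cite{LM19}. In those works the input consists of disjoint blocks. Our blocks overlap, as each pair contributes to the degrees of two points, and Lemma~\ref{lem:concede} is what handles this.

\subsection{Description of the Game}

Fix an integer $t\ge2$ and let $\delta=1/(2t^2)$. Let $W$ be a set of $k$ points, split into equal parts $W_1,\dots,W_t$, where $k$ is sufficiently large in terms of $t$. For $F\subseteq W$, let $P[F]$ be the set of unordered pairs of points of $F$.

Player $i\in[t]$ holds a vector $a_i\in\{0,1\}^{P[W]}$. A pair $xy$ with $x\in W_i$, $y\in W_j$ and $i\ne j$ is a \emph{cross pair}. It is \emph{covered} if $a_i(xy)=1$ or $a_j(xy)=1$.

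\begin{definition}
An input $(a_1,\dots,a_t)$ is \emph{sparse} if every point lies in at most $(1/2+1/t)k$ covered pairs. It is \emph{full} if there is a set $F$ of at least $(1-\delta)k$ points in which every cross pair is covered.
\end{definition}

\begin{proposition}
\label{prop:game}
Every deterministic blackboard protocol that writes at most $\delta^3k^2/5$ bits has the same transcript on some sparse input and some full input.
\end{proposition}

To describe complementary inputs, let $\sigma_i\in\{0,1\}^{P[W]}$ be the indicator vector of the pairs between $W_i$ and $W_1\cup\dots\cup W_{i-1}$. On a pair between $W_i$ and $W_j$ with $i\neq j$, the vectors $\sigma_i$ and $\sigma_j$ differ. Hence, if there is a vector $z$ such that $a_i=z\oplus\sigma_i$ on $P[F]$ for all $i$, then every cross pair in $F$ is covered.

\subsection{Properties of Thick Sets}

Let $F\subseteq W$ and let $Z\subseteq\{0,1\}^{P[F]}$ be nonempty. For $X\subseteq F$, we write $Z-X$ for the projection of $Z$ to $P[F\setminus X]$, and we abbreviate $Z-\{x\}$ to $Z-x$. An \emph{$x$-fiber} of $Z$ consists of all vectors of $Z$ that project to one given element of $Z-x$. Its density is measured on the $|F|-1$ pairs of $P[F]$ that contain $x$.

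\begin{definition}
The set $Z$ is \emph{$\alpha$-spread} if $\mu(Z)\ge\alpha\cdot\mu(Z-x)$ for every $x\in F$. It is \emph{$\alpha$-thick} if, for every $x\in F$, every $x$-fiber has density at least $\alpha$.
\end{definition}

A subset that contains at least half of an $\alpha$-spread set is $\alpha/2$-spread. The next lemma is the pruning argument of~\cite{RM99}.

\begin{lemma}
\label{lem:prune}
An $\alpha$-spread set $Z$ has an $\alpha/(2k)$-thick subset of density at least $\mu(Z)/2$.
\end{lemma}
\begin{proof}
While the current set has a fiber of density less than $\alpha/(2k)$, delete that fiber. For a fixed $x$, each element of $Z-x$ accounts for at most one deletion. The deleted $x$-fibers thus reduce the density of $Z$ by at most $\frac{\alpha}{2k}\mu(Z-x)\le\mu(Z)/(2k)$. There are at most $k$ choices of $x$.
\end{proof}

For the rest of the section, let
\[
\theta=e^{-\delta^2k/2}\qquad\text{and}\qquad\tau=\frac{\theta}{8k}\,.
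\]
We now show that in a thick set any collection of points can be conceded simultaneously.

\begin{lemma}
\label{lem:concede}
Let $Z\subseteq\{0,1\}^{P[F]}$ be nonempty and $\tau$-thick, let $X\subseteq F$, and let $J=P[F]\setminus P[F\setminus X]$. For $x\in X$, let $P_x\subseteq J$ be the set of pairs of $P[F]$ that contain $x$. There are a vector $c\in\{0,1\}^J$ and a set $Z'$ containing at least half of the elements of $Z-X$ such that:
\begin{enumerate}[(a)]
\item For every $x\in X$, the vector $c$ has at most $(1/2+\delta)k$ ones on $P_x$.
\item For every $z\in Z'$ and $i\in[t]$, there is an extension $z^i\in Z$ of $z$ such that, for every $x\in X$, the vectors $z^i\oplus\sigma_i$ and $c$ differ on at most $\delta k$ pairs of $P_x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $c$ uniformly at random. Fix $z\in Z-X$ and $i\in[t]$, and let
\[
Y=\{(\hat z\oplus\sigma_i)|_J:\ \hat z\in Z\text{ extends }z\}.
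\]
Let $y$ be an element of $Y$ nearest to $c$, and let $z^i$ be the corresponding extension. We claim that, for each $x\in X$, the vectors $y$ and $c$ differ on more than $\delta k$ pairs of $P_x$ with probability at most $e^{-\delta^2k}/\tau$.

Condition on the values of $c$ on $J\setminus P_x$. Choose $y^*\in Y$ that minimizes the distance to $c$ on $J\setminus P_x$, and call this distance $d^*$. The elements of $Y$ that agree with $y^*$ outside $P_x$ form a translate of an $x$-fiber of $Z$. This set has density at least $\tau$ in $\{0,1\}^{P_x}$, and it does not depend on the values of $c$ on $P_x$. By Proposition~\ref{prop:blowup} and $|P_x|\le k$, one of its elements is within distance $\delta k$ of $c$ on $P_x$, except with probability $e^{-\delta^2k}/\tau$. In that case the nearest element $y$ is at total distance at most $d^*+\delta k$ from $c$. Its distance on $J\setminus P_x$ is at least $d^*$, so its distance on $P_x$ is at most $\delta k$. This proves the claim.

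Let $Z'$ be the set of those $z$ for which no $i$ and $x$ fail. A given $z$ lies outside $Z'$ with probability at most $tke^{-\delta^2k}/\tau=8tk^2e^{-\delta^2k/2}\le1/8$. By Markov's inequality, $Z'$ contains at least half of $Z-X$ with probability at least $3/4$. By Proposition~\ref{prop:mcdiarmid}, property (a) fails with probability at most $ke^{-2\delta^2k}\le1/8$. Some $c$ therefore meets both requirements.
\end{proof}

\subsection{The Adversary and Its Correctness}

The adversary maintains a prefix $\pi$ of a transcript, a set $F\subseteq W$ of live points, and a nonempty set $Z\subseteq\{0,1\}^{P[F]}$. For every $z\in Z$ it stores inputs $a_1(z),\dots,a_t(z)\in\{0,1\}^{P[W]}$. It also stores a vector $c$ on $P[W]\setminus P[F]$. For a conceded point $x$, let $P_x$ be the set of pairs that join $x$ to the points that were live just before $x$ was conceded. We maintain four invariants.
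\begin{enumerate}
\item[(I1)] Every input $a_i(z)$ is consistent with $\pi$.
\item[(I2)] On $P[F]$ we have $a_i(z)=z\oplus\sigma_i$.
\item[(I3)] For every conceded $x$, the vector $c$ has at most $(1/2+\delta)k$ ones on $P_x$, and every $a_i(z)$ differs from $c$ on at most $\delta k$ pairs of $P_x$.
\item[(I4)] The set $Z$ is $\theta/2$-spread, and $\mu(Z)\ge8^{-|\pi|}\,\theta^{-|W\setminus F|}$.
\end{enumerate}
They hold at the start, when $\pi$ is empty, $F=W$, $Z=\{0,1\}^{P[W]}$ and $a_i(z)=z\oplus\sigma_i$. The adversary repeats the following procedure until the protocol halts.

\medskip
\noindent\textbf{Procedure} \alg{Answer-Bit}
\begin{enumerate}
\item Let $i$ be the player who writes next. Append to $\pi$ a bit that this player writes on $a_i(z)$ for at least half of all $z\in Z$. Remove the other vectors from $Z$.
\item Replace $Z$ by a $\tau$-thick subset of at least half its density.
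\item Start with $X=\emptyset$. While $Z-X$ is not $\theta$-spread, add to $X$ a point that violates the condition.
\item Apply Lemma~\ref{lem:concede} to $Z$ and $X$, and extend $c$ by the vector it provides. For $z\in Z'$ and $i\in[t]$, let the new input $a_i(z)$ be the old input $a_i(z^i)$. Set $F\leftarrow F\setminus X$ and $Z\leftarrow Z'$.
\end{enumerate}

\begin{lemma}
\label{lem:invariants}
\alg{Answer-Bit} is well defined and preserves (I1)--(I4).
\end{lemma}
\begin{proof}
After Step~1, the set $Z$ is $\theta/4$-spread, so Step~2 is possible by Lemma~\ref{lem:prune}. At this time all stored inputs are consistent with the new $\pi$.

In Step~4, different players take their inputs from different old vectors. This does not affect (I1), nor (I3) for previously conceded points, because these are conditions on each player's input separately. Invariant (I2) is preserved because $z^i$ extends $z$. For the points of $X$, (I3) follows from Lemma~\ref{lem:concede} and the old (I2).

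At the end of Step~3, the set $Z-X$ is $\theta$-spread, so $Z'$ is $\theta/2$-spread. Steps~1, 2 and~4 each lose a factor of at most two in density. Each point added in Step~3 raises the density of the projection by a factor of more than $1/\theta$. This gives (I4).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
Consider the state when the protocol halts. Since $\mu(Z)\le1$, invariant (I4) gives
\[
|W\setminus F|\le\frac{2\ln8}{\delta^2k}\,|\pi|\le\delta k .
\]
For any $z\in Z$, the input $(a_1(z),\dots,a_t(z))$ has transcript $\pi$ by (I1), and it is full by (I2).

To obtain a sparse input, pass to a $\tau$-thick subset of $Z$ by Lemma~\ref{lem:prune}, and perform Step~4 with $X=F$. The projection $Z-F$ consists of the empty vector alone, so this vector belongs to $Z'$. Its inputs $a_1,\dots,a_t$ have transcript $\pi$ and satisfy (I3) for every point $x\in W$.

At most $\delta k$ of the pairs containing $x$ lie outside $P_x$, since their other endpoints were conceded before this last step. Within $P_x$, a covered pair is either a one of $c$ or a position where some $a_i$ differs from $c$. Hence $x$ lies in at most
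\[
\delta k+(1/2+\delta)k+t\delta k\le(1/2+1/t)k
\]
covered pairs.
\end{proof}

\subsection{From the Game to d2-Coloring}

We encode the pairs by edges on both sides of a small cut, as is done in lower bounds for the diameter~\cite{FHW12}. Every point is represented by many nodes, so that the auxiliary nodes add little to the d2-degrees.

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let $t=\lceil20/\eps\rceil$. Let $N$ be the largest multiple of $t^3$ with $(1/2+4/t)N\le\Delta$, and let $k=N/t^2$. Then $k=\Theta(\Delta)$. An input $a=(a_1,\dots,a_t)$ of the game defines the following graph $G_a$.
\begin{itemize}
\item Every point has $t^2$ copies. These $N$ nodes are the \emph{main nodes}.
\item Every player $i$ has an \emph{anchor}, which is adjacent to all copies of the points of $W_i$.
\item For every $i$ and every $y\notin W_i$ there is a \emph{relay} $r_{i,y}$. It is adjacent to the copies of $y$, and to the copies of every $x\in W_i$ with $a_i(xy)=1$.
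\item A \emph{hub} is joined to each anchor by a path of length three, and it has $\Delta-t$ further neighbors of degree one.
\end{itemize}
There are at most $tk=N/t$ anchors and relays, and at most $4\Delta$ nodes overall. The diameter is at most $10$. We lengthen one of the paths at the hub until there are exactly $n$ nodes. The identifiers do not depend on $a$.

Main nodes are pairwise non-adjacent. Two of them have a common neighbor exactly if their points lie in the same part $W_i$ or form a covered pair.

\paragraph{Degrees.}
Let $a$ be sparse. Within distance two of a main node there are at most $N/t$ main nodes of its own part, $(1/2+1/t)N$ other main nodes, $N/t$ anchors and relays, and one path node. Its d2-degree is thus at most $(1/2+4/t)N\le\Delta$. The hub has degree $\Delta$ and d2-degree $\Delta+t$. Its neighbors have degree at most two and d2-degree at most $\Delta+2$. Every remaining node has d2-degree at most $2N/t+t^2+4\le\Delta$. So $G_a$ has maximum degree exactly $\Delta$, and $\Delta(G_a^2)=\Delta+t$.

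The palette for a sparse input therefore has size $C=\lfloor(2-\eps)(\Delta+t)\rfloor$. For a full input, there is a set of main nodes that pairwise have a common neighbor and whose size is at least
\begin{equation}
\label{eq:clique}
(1-\delta)N\ \ge\ \Big(1-\frac1t\Big)\Big(2\Big(1-\frac8t\Big)\Delta-t^3\Big)\ \ge\ (2-0.9\eps)\Delta-t^3\ >\ C .
\end{equation}

\paragraph{Simulation.}
Suppose that a $T$-round algorithm as in the theorem is given. Run it on $G_a$, announcing the parameters $n$, $\Delta$ and $\Delta+t$ regardless of $a$. Where its behavior is undefined because these values are wrong, complete it arbitrarily, with messages of the usual length and colors in $[C]$.

Player $i$ simulates the copies of $W_i$, its anchor and the relays $r_{i,y}$. Player~1 also simulates the hub with its paths and leaves. There are at most $t^3k$ edges between nodes of different players, and they do not depend on $a$. Every other edge is known to the player who simulates its endpoints.

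The players write down all messages on the edges between them, followed by the colors of all main nodes. Finally, each player writes one bit that says whether its anchor or one of its relays is adjacent to two main nodes of the same color. This takes $O(kT\log n)$ bits.

On a sparse input the algorithm is correct, so all final bits are zero. On a full input, some final bit is one by~\eqref{eq:clique}. By Proposition~\ref{prop:game}, the protocol must write more than $\delta^3k^2/5$ bits. Hence $T=\Omega(k/\log n)=\Omega(\Delta/\log n)$. Taking $\Delta=\lfloor n/4\rfloor$ gives the bound in terms of $n$.
\end{proof}

\section{Lower Bound for Local Palettes}
\label{sec:local}

We now let each pair of nodes be connected in $p$ different ways instead of two. There are $p$ levels of relays, and each level links about a $1/p$ fraction of the ordered pairs. At one extreme the levels link disjoint sets of pairs, and together they link all of them. At the other extreme they all link nearly the same pairs.

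The difference between levels $j$ and $j+1$ is governed by two tables $A_j$ and $B_j$. The edges that depend on $A_j$ lie inside certain regions of the network, and the part of $A_j$ held by a region is much larger than the capacity of its boundary. We can therefore alter these parts one by one, from the largest regions to the smallest, without changing any relevant output. Each alteration is a cut-and-paste step in the spirit of the fooling-set arguments of~\cite{AMS99,CK16}.

\begin{proposition}
\label{prop:local}
Consider deterministic algorithms whose messages and outputs have $O(\log n)$ bits. There is a constant $\gamma>0$, depending only on the constant in this bound, for which the following holds. Let $p\ge14$, $R$, $T\ge1$ and $n$ be positive integers with
\[
n\ge R^{2p^2}\qquad\text{and}\qquad T\log n\le\gamma R/p^5 .
\]
For every $T$-round algorithm, there are connected graphs $G_0$ and $G_1$ on the same $n$ nodes and a set $U$ of $N=R^{p^2}$ nodes such that:
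\begin{enumerate}[(a)]
\item every node of $U$ has the same output in $G_0$ and in $G_1$;
\item in $G_0$, any two nodes of $U$ have a common neighbor;
\item in $G_1$, the average of $d_2(u)+1$ over $u\in U$ is at most $7N/p$.
\end{enumerate}
\end{proposition}

We take $\gamma\le1/2$, so that $R\ge2p^5$ throughout the section.

\subsection{Description of the Graphs}

Let $q=R^p$. The \emph{main nodes} are the elements of $U=[q]^p$. For $j\in[p]$, a \emph{$j$-line} is a set of $q$ main nodes that agree outside coordinate $j$. A \emph{$j$-block} is a set of $q^j$ main nodes that agree in the coordinates $j+1,\dots,p$. We identify each $j$-block with $[q]^j$ through the first $j$ coordinates. It is a union of $i$-lines for every $i\le j$.

We also fix partitions $\cS_1,\dots,\cS_p$ of $U$ such that $\cS_j$ refines $\cS_{j+1}$ and consists of $m_j=N/R^j$ \emph{classes} of size $R^j$. Note that $m_p=N/q$.

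\paragraph{Tables}
A graph is specified by tables
\[
A_j:U\times\cS_j\to\Zp\qquad\text{and}\qquad B_j:[q]^j\times\cS_j\to\Zp\qquad(j=1,\dots,p-1),
\]
where $\Zp$ is the group of integers modulo $p$. For $u,v\in U$, let $S$ be the class of $v$ in $\cS_j$, and write $A_j(u,v)=A_j(u,S)$ and $B_j(u,v)=B_j((u_1,\dots,u_j),S)$. For $Q\subseteq U$, let $A_j|_Q$ be the restriction of $A_j$ to $Q\times\cS_j$. If $Q$ is a $j$-block, then $A_j|_Q$ has the same shape as $B_j$. We write $A_j=B_j+1$ if $A_j(u,v)=B_j(u,v)+1$ for all $u$ and $v$.

\paragraph{Relays}
For every \emph{level} $j\in[p]$, every $j$-line $L$, every class $S\in\cS_j$ and every $z\in\Zp$, there is a relay $(j,L,S,z)$. It has two kinds of edges:
\begin{itemize}
\item a \emph{class edge} to every $v\in S$ with $z=\sum_{i=1}^{j-1}B_i(u,v)$, where $u$ is any node of $L$;
\item a \emph{line edge} to every $u\in L$ with $z=-\sum_{i=j}^{p-1}A_i(u,v)$, where $v$ is any node of $S$.
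\end{itemize}
The first sum does not depend on the choice of $u$, because $B_i$ ignores coordinate $j$ for $i<j$. The second does not depend on the choice of $v$, because $\cS_j$ refines $\cS_i$ for $i\ge j$. An edge that arises in both ways is included once.

At level $j$, every main node has $m_j$ line edges and $N/q$ class edges. Its degree is thus at most $2N/R+pN/q\le3N/R$. The relays of one line have $N$ class edges in total.

The number of main nodes and relays is at most $N+2pN^2/(qR)\le n/4$. To complete the graph, we join all relays in a fixed path, continue this path through three new nodes, and attach all remaining nodes as leaves to the last one. The graph is now connected. The large star determines both $\Delta$ and $\Delta(G^2)$, so these values do not depend on the tables. We also fix the identifiers independently of the tables.

Call an ordered pair $(u,v)\in U^2$ \emph{linked} if some relay has a line edge to $u$ and a class edge to $v$. This happens exactly if, for some $j\in[p]$,
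\begin{equation}
\label{eq:linked}
\sum_{i=1}^{j-1}B_i(u,v)+\sum_{i=j}^{p-1}A_i(u,v)=0 .
\end{equation}

\begin{lemma}
\label{lem:extremes}
\begin{enumerate}[(a)]
\item If $A_j=B_j+1$ for all $j$, then any two main nodes have a common neighbor.
\item Suppose that $\sum_jB_j(u,v)=0$ for at most $2N^2/p$ ordered pairs, and that for each $j$ we have $A_j(u,v)\ne B_j(u,v)$ for at most $N^2/p^2$ ordered pairs. Then the average of $d_2(u)+1$ over $U$ is at most $7N/p$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The left side of~\eqref{eq:linked} equals $\sum_iB_i(u,v)+(p-j)$. It takes every value in $\Zp$ as $j$ ranges over $[p]$.

(b) If $A_i(u,v)=B_i(u,v)$ for all $i$, then $(u,v)$ is linked only if $\sum_iB_i(u,v)=0$. So at most $3N^2/p$ ordered pairs are linked, and they contribute at most $6N/p$ to the average d2-degree.

Any other main node at distance two from $u$ shares a line or a class with $u$. There are at most $(p+1)q$ such nodes. In addition, $u$ has at most $3N/R$ adjacent relays, each with at most two neighbors on the path. Finally, $(p+1)q+9N/R+1\le N/p$, since $N=q^p$ and $R\ge2p^5$.
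\end{proof}

\subsection{Properties of Regions}

Let $j\le p-1$ and let $Q$ be a $j$-block. Its \emph{region} $V_Q$ consists of $Q$ and of all relays $(i,L,S,z)$ with $i\le j$ and $L\subseteq Q$. Let $f_j=q^jm_j\ge N$ be the number of entries of $A_j|_Q$.

\begin{lemma}
\label{lem:region}
\begin{enumerate}[(a)]
\item Changing $A_j|_Q$ changes only edges that have both endpoints in $V_Q$.
\item The edges with both endpoints in $V_Q$ are determined by $A_1|_Q,\dots,A_{p-1}|_Q$ and $B_1,\dots,B_{j-1}$.
\item For every choice of the tables, at most $4pf_j/R$ edges leave $V_Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The table $A_j|_Q$ is used only for line edges of level at most $j$ at nodes of $Q$. The lines involved are contained in $Q$.

(b) The line edges at $Q$ depend only on the tables $A_i|_Q$. Class edges of level at most $j$ depend only on $B_1,\dots,B_{j-1}$. The path is fixed.

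(c) A line edge that leaves $V_Q$ joins a node of $Q$ to a relay of level above $j$. There are $|Q|\sum_{i>j}m_i\le2f_j/R$ such edges. At most $p|Q|N/q$ class edges are incident to $Q$. The relays of $V_Q$ belong to $j|Q|/q$ lines, so at most $p|Q|N/q$ class edges are incident to them. There are $\sum_{i\le j}p\,m_i|Q|/q\le2p|Q|N/(qR)$ of these relays, so they also have at most $p|Q|N/q$ path edges. As $N/q=m_p\le m_j/R$, the total is at most $(2+3p)f_j/R$.
\end{proof}

\subsection{Replacing the Tables}

Fix a $T$-round algorithm. The \emph{record} of a $j$-block $Q$ in an execution consists of:
\begin{enumerate}
\item the tables $A_i|_Q$ for $i>j$;
\item the list of the edges that leave $V_Q$, with the identifiers of their endpoints;
\item all messages sent over these edges, in both directions;
\item the outputs of the nodes of $Q$.
\end{enumerate}
The first item has at most $2f_j/R$ entries, and the last has $|Q|\le f_j/R$ entries. By Lemma~\ref{lem:region}(c), a record can thus be written with $O(pf_jT\log n/R)$ bits. We choose $\gamma$ so small that the number of possible records, over all choices of the tables, is at most
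\begin{equation}
\label{eq:records}
2^{f_j/(2p^4)} .
\end{equation}

Suppose that $B_1,\dots,B_{j-1}$ are fixed. For a record $\rho$ and a table $a:[q]^j\times\cS_j\to\Zp$, we can run the region $V_Q$ on its own, as follows. Set $A_i=B_i+1$ for $i<j$, set $A_j|_Q=a$, and take $A_i|_Q$ for $i>j$ from $\rho$. By Lemma~\ref{lem:region}(b), these tables and the edge list in $\rho$ determine the neighbors of all nodes of $V_Q$. Execute the algorithm on these nodes, reading the incoming messages from $\rho$.

Let $\cA(Q,\rho)$ be the set of all $a$ for which this run produces the outgoing messages and the outputs listed in $\rho$. For fixed $Q$ and $\rho$, this set depends on $B_1,\dots,B_{j-1}$ but not on $B_j$.

\begin{definition}
Given $B_1,\dots,B_{j-1}$, the table $B_j$ is \emph{replaceable} if the following holds for every $j$-block $Q$ and every record $\rho$: if $\cA(Q,\rho)$ contains $B_j+1$, then it also contains a table at distance at most $f_j/p^2$ from $B_j$.
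\end{definition}

\begin{lemma}
\label{lem:replaceable}
There are tables $B_1,\dots,B_{p-1}$, all of them replaceable, such that $\sum_jB_j(u,v)=0$ for at most $2N^2/p$ ordered pairs $(u,v)$.
\end{lemma}
\begin{proof}
Choose all entries independently and uniformly. Condition on $B_1,\dots,B_{j-1}$, fix $Q$ and $\rho$, and write $\cA=\cA(Q,\rho)$. Both $B_j$ and $B_j+1$ are uniformly distributed. By Proposition~\ref{prop:blowup}, the implication fails with probability at most
\[
\min\Big\{\mu(\cA),\ \Pr\big[\dist(B_j,\cA)>f_j/p^2\big]\Big\}\ \le\ e^{-f_j/(2p^4)} .
\]
Take a union bound over the at most $N$ blocks and, using~\eqref{eq:records}, over the records. Since $f_j/(2p^4)\ge\sqrt N$, the table $B_j$ fails to be replaceable with probability at most $N(2/e)^{\sqrt N}<1/(2p)$. So all tables are replaceable with probability greater than $1/2$.

For each pair $(u,v)$, the sum $\sum_jB_j(u,v)$ is uniform in $\Zp$. By Markov's inequality, it vanishes for at most $2N^2/p$ pairs with probability at least $1/2$. The two events therefore intersect.
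\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Fix tables $B_j$ as in Lemma~\ref{lem:replaceable}, and let $G_0$ be the graph with $A_j=B_j+1$ for all $j$. It satisfies (b) by Lemma~\ref{lem:extremes}(a). We transform it as follows.

\begin{quote}
\textbf{Procedure} \alg{Replace}

for $j\leftarrow p-1$ down to $1$, and for each $j$-block $Q$ in turn:\\
\hspace*{2em}Let $\rho$ be the record of $Q$ in the execution on the current graph.\\
\hspace*{2em}Replace $A_j|_Q$ by a table in $\cA(Q,\rho)$ at distance at most $f_j/p^2$ from $B_j$.
\end{quote}

When $Q$ is processed, we still have $A_j|_Q=B_j+1$, and $A_i=B_i+1$ for all $i<j$. The current execution thus shows that $B_j+1\in\cA(Q,\rho)$. As $B_j$ is replaceable, the required table exists.

By Lemma~\ref{lem:region}(a), the replacement changes no edge with an endpoint outside $V_Q$. By induction on the rounds, the nodes outside $V_Q$ behave as they did before the replacement, and the nodes of $V_Q$ behave as in the run that defines $\cA(Q,\rho)$. Indeed, if this is so up to some round, then both sides send the messages listed in $\rho$ in the next round. Main nodes outside $Q$ therefore keep their outputs. So do the nodes of $Q$, since their outputs are part of $\rho$.

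Let $G_1$ be the final graph. We have just shown (a). All classes of $\cS_j$ have the same size, so in $G_1$ we have $A_j(u,v)\ne B_j(u,v)$ for at most $N^2/p^2$ ordered pairs. Lemma~\ref{lem:extremes}(b) gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We may assume that $\beta\le n$, as the bound is trivial otherwise. Then the outputs have $O(\log n)$ bits. Let $R=\lfloor n^{1/(2p^2)}\rfloor$, and suppose that an algorithm solves one of the two tasks in $T\le\gamma R/(p^5\log n)$ rounds. Apply Proposition~\ref{prop:local}.

Correctness on $G_1$ implies that the average output over $U$ is at most $7\beta N/p\le N/2$. In $G_0$ the outputs on $U$ are the same. For task (a) they must be $N$ distinct positive integers, so their average is at least $(N+1)/2$. For task (b) each of them must be at least $N-1$. Both cases are contradictory, and hence $T>\gamma R/(p^5\log n)$.
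\end{proof}

\appendix

\section{Concentration Bounds}
\label{app:concentration}

We use the bounded differences inequality and one standard consequence of it. Let $\Sigma$ be a finite set and let $x$ be uniformly distributed in $\Sigma^m$.

\begin{proposition}[McDiarmid~\cite{mcdiarmid89}]
\label{prop:mcdiarmid}
Suppose that $g:\Sigma^m\to\mathbb{R}$ changes by at most one when a single coordinate changes. For every $s\ge0$, each of the events $g(x)\ge E[g(x)]+s$ and $g(x)\le E[g(x)]-s$ has probability at most $e^{-2s^2/m}$.
\end{proposition}

\begin{proposition}
\label{prop:blowup}
For every $Y\subseteq\Sigma^m$ and every $s\ge0$, we have $\mu(Y)\cdot\Pr[\dist(x,Y)>s]\le e^{-s^2/m}$.
\end{proposition}
\begin{proof}
The left side is zero if $Y$ is empty or $m=0$. Otherwise apply Proposition~\ref{prop:mcdiarmid} to $g(x)=\dist(x,Y)$, and let $M$ be its mean. Since $g$ vanishes on $Y$, we have $\mu(Y)\le e^{-2M^2/m}$. This suffices if $s\le M$. If $s>M$, then also $\Pr[g(x)>s]\le e^{-2(s-M)^2/m}$, and $2M^2+2(s-M)^2\ge s^2$.
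\end{proof}

\end{document}
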